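\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\V}{\bm{V}}
\newcommand{\M}{\overline{\bm{M}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\p}{\bm{p}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vo}{\bm{o}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\DeclareMathOperator{\diag}{diag}

\title{Limits of Preconditioning the MPPCG Method:\\ Cycles, Divergence, and a Threshold for Boundedness}
\author{Claude}
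\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This work studies what preconditioning can guarantee for the MPPCG method, run without safeguards on strictly convex quadratic programs with bound constraints.
For each proportioning parameter, we give one $3\times3$ Hessian such that, whichever positive definite preconditioners are assigned to the free sets, the method cycles for some right-hand side and initial guess.
With approximate preconditioning in face and the exact inverse as the inner preconditioner, the iterates can even grow geometrically, which is impossible with exact preconditioning in face.
We then determine how good a preconditioner has to be to exclude such growth.
In the worst case over all dimensions, all Hessians with condition number at most $\kappa$, and all preconditioners that depend on the free set, the critical condition number of the preconditioned operator is $1+4/\sqrt{\kappa}+8/\kappa+O(\kappa^{-3/2})$ as $\kappa\to\infty$.

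\section{Introduction}
This work is concerned with the limits of preconditioning in the MPPCG method (modified proportioning with projected conjugate gradient), a solver for the quadratic programming (QP) problem
\begin{equation}\label{eq:qp}
  \min_{\x\in\Omega} f(\x),\qquad f(\x)=\tfrac12\x^T\A\x-\x^T\vb,\qquad
  \Omega=\{\x\in\mathbb{R}^n\mid \bm{l}\le\x\le\bm{u}\}.
\end{equation}
The Hessian $\A$ is symmetric positive definite (SPD), $l_i<u_i$ for all $i$, and bounds may be infinite.

MPPCG \cite{expansion} is derived from the MPRGP algorithm, whose R-linear convergence is well established \cite{DS,book}.
The two differ only when a conjugate gradient (CG) step leaves $\Omega$.
MPPCG then takes the whole step and projects the result back.
Kru\v{z}\'{\i}k and Hor\'ak \cite{KH} combined MPPCG with \emph{approximate preconditioning in face}, in which one inner preconditioner serves all free sets.
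With incomplete Cholesky, this was the fastest method in all their experiments, between 5 and 14 times faster than unpreconditioned MPRGP.
For the exact inverse as the inner preconditioner, they proved that the condition number of the preconditioned operator on any free set is at most
\begin{equation}\label{eq:W}
  W=W(\A)=\frac{(\kappa(\A)+1)^2}{4\kappa(\A)}.
\end{equation}
As a next step, they proposed using optimal inner preconditioners.

They claim no convergence theorem for MPPCG, and a single projected step is known to be able to raise the cost \cite{expansion}.
Our aim is to find out whether a better preconditioner, or a better bound than \eqref{eq:W}, could yield a guarantee for the whole iteration.
We consider the method as stated in \cite{KH}, in exact arithmetic and without safeguards, and obtain three answers.
\begin{enumerate}
\item No SPD preconditioner that depends only on the Hessian and the free set makes the method globally convergent. Three variables suffice for a cycle (Theorem~\ref{th:cycle}).
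\item With the exact inverse, the approximate variant can multiply the iterate by a factor of order $\sqrt{\kappa(\A)}$ every three steps (Theorem~\ref{th:div}). Exact preconditioning in face always keeps the iterates bounded.
\item For large $\kappa(\A)$, a bound on the condition numbers of the preconditioned operators guarantees bounded iterates, in every dimension, only if it is at most $1+(4+o(1))/\sqrt{\kappa(\A)}$. The constant $4$ is sharp when the preconditioner may be chosen separately on each free set (Corollary~\ref{cor:K}).
\end{enumerate}

The rest of the text has the following structure.
Section~\ref{sec:alg} recalls the method.
Cycles are constructed in Section~\ref{sec:cycle}, and Section~\ref{sec:div} contains the divergent example.
Section~\ref{sec:thr} proves both sides of the threshold for boundedness.
With the results at hand, we compare them with earlier work in Section~\ref{sec:rel}.

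\section{The Preconditioned MPPCG Method}\label{sec:alg}
We write $\|\cdot\|$ for the Euclidean norm, $\|\vv\|_{\A}^2=\vv^T\A\vv$, $\vv_+$ for the componentwise positive part, and $\vo$ for the zero vector.
At $\x\in\Omega$, the \emph{active set} $\Ac$ contains the indices at a bound and the \emph{free set} $\F$ contains the others.
Let $\g=\A\x-\vb$.
The \emph{free gradient} $\g^f$ equals $\g$ on $\F$ and vanishes on $\Ac$.
The \emph{chopped gradient} $\g^c$ vanishes on $\F$, and equals $\min(g_i,0)$ where $x_i=l_i$ and $\max(g_i,0)$ where $x_i=u_i$.

\begin{definition}[Preconditioning]\label{def:prec}
A preconditioning assigns an SPD matrix $\B_\F$ of order $|\F|$ to every non-empty index set $\F$.
The preconditioned gradient $\z$ is given by $\z_\F=\B_\F\g_\F$ and $\z_\Ac=\vo$.
We measure its quality by
\[
  K=\max_\F\frac{\lambda_{max}(\B_\F\A_{\F\F})}{\lambda_{min}(\B_\F\A_{\F\F})}
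  \qquad\text{and}\qquad q=\frac{K-1}{K+1}\in[0,1).
\]
\end{definition}

The unpreconditioned method has $\B_\F=\bm{I}$.
For an SPD matrix $\M$, \emph{preconditioning in face} \cite{OLeary} is $\B_\F=(\M_{\F\F})^{-1}$, and \emph{approximate preconditioning in face} \cite{KH} is $\B_\F=(\M^{-1})_{\F\F}$.
The choice $\M=\A$ gives $K=1$ in the first case, which we call exact preconditioning in face.
In the second case it gives $K\le W$ \cite[Theorem~5.8]{KH}.
The definition also covers SSOR and SPD incomplete factorizations recomputed on each free set.

Fix the proportioning parameter $\Gamma>0$, for which the usual value is $1$.
MPPCG starts at $\x_0\in\Omega$ with $\p=\z$ and repeats the following until $\g^f+\g^c=\vo$.
The vectors $\g$ and $\z$ are updated whenever $\x$ changes.
\begin{itemize}
\item If $\|\g^c\|>\Gamma\|\g^f\|$, take a \emph{proportioning step}: move to the minimizer of $f$ on the feasible part of the ray $\x-\alpha\g^c$, $\alpha\ge0$, and set $\p=\z$.
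\item Otherwise, form the \emph{trial point}
\[
  \y=\x-\frac{\g^T\z}{\p^T\A\p}\,\p.
\]
If $\y\in\Omega$, take a \emph{CG step}: set $\x=\y$ and replace $\p$ by $\z-(\p^T\A\z/\p^T\A\p)\,\p$.
If $\y\notin\Omega$, take an \emph{expansion step}: set $\x=P_\Omega(\y)$ and $\p=\z$, where $P_\Omega$ is the Euclidean projection.
\end{itemize}

Every search direction satisfies
\begin{equation}\label{eq:dir}
  \g^T\p=\g^T\z\qquad\text{and}\qquad\|\p\|_{\A}\le\|\z\|_{\A}.
\end{equation}
This is clear when $\p=\z$.
If it holds before a CG step, then that step is an exact line search.
The new gradient is therefore orthogonal to the old direction, which gives the first relation again.
The second holds because the new direction is an $\A$-orthogonal projection of $\z$.
In particular, $\y$ always minimizes $f$ on the line through $\x$ with direction $\p$.

Several of our examples use the problem
\begin{equation}\label{eq:hom}
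  \min\tfrac12\x^T\A\x\quad\text{s.t.}\quad\x\ge\vo,
\end{equation}
whose solution is $\vo$.
For this problem, $P_\Omega(\y)=\y_+$, and multiplying $\x_0$ by a positive number multiplies all iterates by that number.

\section{Cycles for Every Preconditioning}\label{sec:cycle}
We begin with an example that has a tridiagonal M-matrix Hessian and a zero initial guess.
Let $\Gamma=1$, $\Omega=\{\x\ge\vo\}$, and
\[
  \M=\A=\begin{pmatrix}6&-30&0\\-30&180&-5\\0&-5&1\end{pmatrix},\qquad
  \vb=\begin{pmatrix}2\\-35\\4\end{pmatrix}.
\]
The leading principal minors are $6$, $180$, and $30$, so $\A$ is SPD.
A proportioning step leads from $\x_0=\vo$ to $\x_1=(1,0,2)^T$, where $\g=(4,-5,-2)^T$.
Since $25>16+4$, a second proportioning step leads to $\x_2=(1,1/36,2)^T$.
All variables are now free, so both variants of preconditioning in face give $\y=\A^{-1}\vb=(-14/3,-1,-1)^T$.
Hence $\x_3=\x_0$.

One might hope that a different preconditioner avoids such behavior.
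The next theorem rules this out.
The reason is that, on a face with two free variables, CG reaches the unconstrained minimizer of the face in two steps with any preconditioner, unless its first step is already infeasible.
We arrange for both outcomes to continue the cycle.

\begin{theorem}[No preconditioning ensures convergence]\label{th:cycle}
Let $\Gamma>0$ and $\delta=1/(12\Gamma)$, let there be no upper bounds, and let
\[
  \A=\begin{pmatrix}9&-8&-8\delta\\-8&9&8\delta\\-8\delta&8\delta&8\delta^2\end{pmatrix},\qquad
  \bm{l}=\begin{pmatrix}0\\0\\-2/\delta\end{pmatrix},\qquad
  \x_0=\begin{pmatrix}0\\0\\1/\delta\end{pmatrix}.
\]
For every preconditioning, there are $c_1,c_2\in[1,29/4]$ such that, for $\vb=-(c_1,c_2,0)^T$, the MPPCG iterates are periodic with period $4$, $5$, or $6$.
The solution of the problem is $\vo$ and is strictly complementary.

Moreover, the failure to converge persists under all sufficiently small perturbations of $\vb$ and of the SPD matrices $\A$ and $\B_\F$.
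\end{theorem}
\begin{proof}
With $t=\delta x_3$, we have
\[
  f=4(t-x_1+x_2)^2+\tfrac12(x_1^2+x_2^2)+c_1x_1+c_2x_2.
\]
Thus $\A$ is SPD, and the gradient at $\vo$ is $(c_1,c_2,0)^T$, which proves the claim about the solution.
All points below have $|t|\le1$, so the third variable stays free.

On the plane $x_2=0$, we use $t$ and $g_1=9x_1-8t+c_1$ as coordinates. Substitution gives
\begin{equation}\label{eq:plane}
  f=\frac{8(t+c_1)^2+g_1^2}{18}-\frac{c_1^2}{2},\qquad
  9x_1=8t-c_1+g_1,\qquad
  g_2=c_2+\tfrac89(t+c_1-g_1).
\end{equation}
Let $(\zeta_1,\zeta_3)^T=\B_{\{1,3\}}(0,1)^T$, so that $\zeta_3>0$, and put $s=8-9\zeta_1/(\delta\zeta_3)$.
A move parallel to $(\zeta_1,0,\zeta_3)^T$ that decreases $t$ by $h$ changes $g_1$ by $sh$.
The number $s$ does not depend on $\vb$, so we may choose
\[
  c_1=\begin{cases}1+s^2/4&\text{if }|s|\le5,\\ 1&\text{if }|s|>5.\end{cases}
\]
We show that, for any $c_2\ge1$, the method goes from $\x_0$ to $-\x_0$ in two or three steps, the last of which is an expansion.

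At $\x_0$, we have $\g=(c_1-8,\,c_2+8,\,8\delta)^T$.
Since $8-c_1\ge3/4>2/3=8\delta\Gamma$, a proportioning step releases $x_1$ and leads to $(t,g_1)=(1,0)$.
There $g_2>0$, so $\g^c=\vo$, and $\g^f$ is a positive multiple of $\ve_3$.
The search direction is therefore parallel to $(\zeta_1,0,\zeta_3)^T$.
By \eqref{eq:plane}, the trial point is
\[
  (t,g_1)=(1-h,\,sh),\qquad h=\frac{8(1+c_1)}{8+s^2}.
\]

If $|s|\le5$, then $h=2$.
The trial point has $t=-1$ and $9x_1=-5-(s-4)^2/4<0$, so it is projected to $-\x_0$.

If $|s|>5$, then $h=16/(8+s^2)<1$, and at the trial point
\[
  9x_1=\frac{7s^2+16s-72}{8+s^2}>0,\qquad
  g_2=c_2-\frac89+\frac89\cdot\frac{3s^2-16s+8}{8+s^2}>0.
\]
Indeed, for $|s|\ge5$ the two numerators are at least $23$ and $3$, respectively.
So a CG step is taken, after which again $\g^c=\vo$.
The next direction lies in the plane and is $\A$-conjugate to the previous one.
The next trial point is thus the minimizer of $f$ on the plane, which is $x_1=t=-1$.
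It is projected to $-\x_0$.

The substitution $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ exchanges the roles of $c_1$ and $c_2$ in $f$.
We choose $c_2$ from $\B_{\{2,3\}}$ by the same rule in these coordinates.
Since $c_1\ge1$, the method returns from $-\x_0$ to $\x_0$ in two or three steps and resets $\p=\z$.
This proves periodicity.

Finally, start from $(0,0,t/\delta)^T$ with $t$ close to $1$.
The signs of the active gradient components, the proportioning tests, and the feasibility tests for the free variables were all decided by strict inequalities, so the same kinds of steps occur.
The first half of the cycle maps $t$ either to $t-8(t+c_1)/(8+s^2)$ or to $-1$.
Both maps have slope in $[0,1)$, and the same is true for the second half.
Hence the return map sends a small closed interval around $1$ into its interior.
By continuity and compactness, this remains true after a small perturbation of the data.
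The iterates then keep visiting disjoint neighborhoods of $\x_0$ and $-\x_0$.
\end{proof}

For instance, the unpreconditioned method has $s=8$ and exact preconditioning in face has $s=0$.
Both cycle for $\vb=-(1,1,0)^T$, with periods $6$ and $4$, respectively.

\section{Divergence with Approximate Preconditioning in Face}\label{sec:div}
We now take $\M=\A$, the setting analyzed in \cite{KH}.
In the following example, only one variable is active when the preconditioned direction is used.
The preconditioned operator then differs from the identity in just one eigenvalue \cite[Theorem~5.2]{KH}.
This is enough for the iterates to grow without bound.

For $N>30$ and $\omega=4\max\{1,\Gamma\}$, define
\begin{equation}\label{eq:V}
  \A=\bm{D}\V^T\V\bm{D},\qquad
  \V=\begin{pmatrix}
  1&-1&-1&1&1\\
  0&3&-2&-2&1\\
  0&0&1&0&8\\
  0&1/N&-1/N&0&2\\
  0&0&0&0&7
  \end{pmatrix},\qquad
  \bm{D}=\diag(1,\omega,\omega,\omega^2,1).
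\end{equation}
Since $\det\V=14/N$ and the entries of $\V$ are bounded, $\A$ is SPD and $\|\V^{-1}\|=O(N)$.
Therefore $\kappa(\A)=O(N^2)$ for fixed $\Gamma$.

\begin{theorem}[Geometric divergence with the exact inverse]\label{th:div}
Let $\Gamma>0$.
Apply MPPCG with approximate preconditioning in face and $\M=\A$ to \eqref{eq:hom} with the Hessian \eqref{eq:V}, starting from a positive multiple of $\ve_1$. Then
\[
  \x_{k+3}=\lambda\x_k\quad\text{for all }k\ge0,\qquad\lambda=\frac{2N+3}{60}>1,
\]
and $\lambda\ge c\sqrt{\kappa(\A)}$ with $c>0$ depending only on $\Gamma$.

Moreover, for the same Hessian and constraints and any right-hand side $\vb$, the iterates grow geometrically from every sufficiently large multiple of $\ve_1$.
\end{theorem}
\begin{proof}
Put $\widetilde\x=\bm{D}\x$ and $\widetilde\g=\V^T\V\widetilde\x$, so that $\g=\bm{D}\widetilde\g$ and $\|\x\|_{\A}=\|\V\widetilde\x\|$.
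By homogeneity, we may take $\x_0=15\ve_1$.
We verify that the first iterates are those in Table~\ref{tab:it}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
$k$&$\widetilde\x_k^T$&$(\V\widetilde\x_k)^T$&$\widetilde\g_k^T$\\\hline
0&$(15,0,0,0,0)$&$(15,0,0,0,0)$&$(15,-15,-15,15,15)$\\
1&$(15,5,5,0,0)$&$(5,5,5,0,0)$&$(5,10,-10,-5,50)$\\
2&$(15,5,5,1,0)$&$(6,3,5,0,0)$&$(6,3,-7,0,49)$
\end{tabular}
\caption{The first three iterates in the scaled variables. They do not depend on $N$.}
\label{tab:it}
\end{table}

At $\x_0$, we have $\|\g^c\|=15\sqrt2\,\omega>15\Gamma=\Gamma\|\g^f\|$.
The proportioning step moves $\widetilde\x$ along $\ve_2+\ve_3$ with step length $30/\|\V(\ve_2+\ve_3)\|^2=30/6=5$.
At $\x_1$, we have $\|\g^c\|=5\omega^2>15\omega\Gamma$ and $\|\g^f\|=(25+200\omega^2)^{1/2}\le15\omega$.
A second proportioning step moves $\widetilde\x$ along $\ve_4$ with step length $5/\|\V\ve_4\|^2=1$.

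At $\x_2$, only the fifth variable is active and $\g^c=\vo$.
Since $\bm{D}$ is diagonal, $\widetilde\z=\bm{D}\z$ is obtained from $\vw=(\V^T\V)^{-1}\widetilde\g^f$ by setting its fifth component to zero.
From
\[
  \widetilde\g^f=\widetilde\g-49\ve_5=\V^T(6,3,5,0,-7)^T,
\]
we get $\V\vw=(6,3,5,0,-7)^T$, and so $w_5=-1$.
Hence $\widetilde\z=\vw+\ve_5$ and
\[
  \V\widetilde\z=(7,4,13,2,0)^T,\qquad
  \frac{\g^T\z}{\z^T\A\z}=\frac{119}{238}=\frac12.
\]
The trial point satisfies $\V\widetilde\y=(5/2,\,1,\,-3/2,\,-1,\,0)^T$, that is,
\[
  \widetilde\y=\Bigl(\frac{2N+3}{4},\;-\frac{2N+3}{2},\;-\frac32,\;-\frac{6N+5}{4},\;0\Bigr)^T.
\]
The expansion step gives $\x_3=\lambda\x_0$ and resets the search direction, so the pattern repeats.
The lower bound on $\lambda$ follows from $\kappa(\A)=O(N^2)$.

For a general $\vb$, the iterates from $t\ve_1$ are $t$ times the iterates from $\ve_1$ with right-hand side $\vb/t$.
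All decisions in the three steps above were made by strict inequalities.
Hence, for all sufficiently large $t$, three steps lead from $t\ve_1$ to $t'\ve_1$ with $t'\ge(1+\lambda)t/2$, and the argument can be repeated.
\end{proof}

The matrix \eqref{eq:V} has no zero entries, so its incomplete Cholesky factorization without fill-in is exact.
The theorem therefore also applies to that inner preconditioner.
By contrast, exact preconditioning in face has $\z=\x_2$ at $\x_2$, and it solves \eqref{eq:hom} in the third step.

\section{Threshold for Bounded Iterates}\label{sec:thr}
By Theorem~\ref{th:cycle}, even $K=1$ does not guarantee convergence.
In this section, we determine which values of $K$ and $\kappa(\A)$ guarantee at least that the iterates stay bounded.
The quantity $W$ from \eqref{eq:W} controls this for every preconditioning.

\subsection{Sufficient Conditions}
We need two classical inequalities; see Section~7.4.12 of \cite{HJ}.

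\begin{theorem}[Kantorovich and Wielandt inequalities]\label{th:KW}
Let $\A$ be SPD and $W=W(\A)$. For all $\vv$, and for all $\vw$ with $\vv^T\vw=0$,
\[
  (\vv^T\A\vv)(\vv^T\A^{-1}\vv)\le W\|\vv\|^4,\qquad
  (\vv^T\A\vw)^2\le(1-1/W)\,\|\vv\|_{\A}^2\|\vw\|_{\A}^2.
\]
\end{theorem}

\begin{lemma}\label{lem:W}
(a) If $\vv'$ arises from $\vv$ by setting some components to zero, then $\|\vv'\|_{\A}\le\sqrt W\,\|\vv\|_{\A}$.

(b) If $\vv_\Ac=\vo$, then $\|(\A\vv)_\Ac\|\le\sqrt{W-1}\,\|(\A\vv)_\F\|$.
\end{lemma}
\begin{proof}
(a) Let $r=\|\vv-\vv'\|_{\A}$. The Wielandt inequality for $\vv'$ and $\vv-\vv'$ gives
\[
  \|\vv\|_{\A}^2\ge\|\vv'\|_{\A}^2-2\sqrt{1-1/W}\,\|\vv'\|_{\A}\,r+r^2\ge\|\vv'\|_{\A}^2/W.
\]
(b) The Kantorovich inequality for the vector $\A^{1/2}\vv$ gives
\[
  \|\A\vv\|^2\|\vv\|^2\le W(\vv^T\A\vv)^2\le W\|\vv\|^2\|(\A\vv)_\F\|^2.\qedhere
\]
\end{proof}

\begin{theorem}[Boundedness of the iterates]\label{th:bdd}
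The MPPCG iterates are bounded for every right-hand side and every initial guess in each of the following cases:
\begin{enumerate}
\item[(a)] $Wq^2<1$;
\item[(b)] $W<1+\Gamma^2$;
\item[(c)] the off-diagonal entries of $\A$ are non-positive, $\bm{l}$ is finite, and there are no upper bounds.
\end{enumerate}
\end{theorem}
\begin{proof}
After a translation of the variables and the bounds, we may assume that $\vb=\vo$.
Then CG and proportioning steps do not increase $\|\x\|_{\A}$.
Let $R$ be the largest $\A$-norm among the finitely many vectors whose $i$th component is, for every $i$, either zero or a finite bound on $x_i$.

For an iterate $\x$, let $\overline\x$ minimize $f$ subject only to $\overline\x_\Ac=\x_\Ac$.
Then $\|\overline\x\|_{\A}\le R$ and $\g_\F^T\A_{\F\F}^{-1}\g_\F=\|\x\|_{\A}^2-\|\overline\x\|_{\A}^2$.
We use \eqref{eq:dir} and the Kantorovich inequality for the matrix $\B_\F^{1/2}\A_{\F\F}\B_\F^{1/2}$ and the vector $\B_\F^{1/2}\g_\F$.
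They show that the trial point satisfies
\[
  \|\x\|_{\A}^2-\|\y\|_{\A}^2=\frac{(\g^T\z)^2}{\|\p\|_{\A}^2}\ge\frac{(\g^T\z)^2}{\|\z\|_{\A}^2}
  \ge(1-q^2)\bigl(\|\x\|_{\A}^2-\|\overline\x\|_{\A}^2\bigr).
\]
Hence $\|\y\|_{\A}\le q\|\x\|_{\A}+R$.
The projection replaces some components of $\y$ by finite bounds, so Lemma~\ref{lem:W}(a) gives
\begin{equation}\label{eq:grow}
  \|P_\Omega(\y)\|_{\A}\le q\sqrt W\,\|\x\|_{\A}+(\sqrt W+1)R.
\end{equation}
This proves (a).

In case (c), $\|\vv_+\|_{\A}\le\|\vv\|_{\A}$ for all $\vv$, because $\vv_+^T\A(\vv-\vv_+)\ge0$.
Since $P_\Omega(\y)=\bm{l}+(\y-\bm{l})_+$, we get $\|P_\Omega(\y)\|_{\A}\le q\|\x\|_{\A}+3R$, and $q<1$.

In case (b), Lemma~\ref{lem:W}(b) applied to $\x-\overline\x$ gives
\[
  \|\g^c\|\le\|\g_\Ac\|\le\sqrt{W-1}\,\|\g^f\|+\|\A\overline\x\|.
\]
A proportioning step therefore requires $(\Gamma-\sqrt{W-1})\|\g^f\|\le\|\A\overline\x\|$.
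This bounds $(\x-\overline\x)_\F=\A_{\F\F}^{-1}\g_\F$, so all proportioning steps start in a fixed bounded set.

By \eqref{eq:grow}, it remains to show that a sequence of steps without proportioning contains at most $n$ expansions.
Suppose that $\p$ is reset to $\z$ at a point with free set $\F$.
All directions up to the next reset are supported in $\F$.
If that reset is caused by an expansion, at least one index of $\F$ is active after it.
The free sets at successive resets thus decrease strictly, which completes the proof.
\end{proof}

Exact preconditioning in face has $q=0$, so it never produces unbounded iterates.
For the approximate variant with $\M=\A$, the bound $K\le W$ shows that (a) holds whenever $\kappa(\A)\le11$.
On problem \eqref{eq:hom} we have $R=0$, and by \eqref{eq:grow} an expansion multiplies $\|\x\|_{\A}$ by at most $\sqrt W\le\sqrt{\kappa(\A)}$.
The growth per expansion in Theorem~\ref{th:div} therefore has the largest possible order.

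\subsection{Divergence Beyond the Threshold}
Conditions (a) and (b) together read $W<\max\{1+\Gamma^2,q^{-2}\}$.
We show that this cannot be relaxed by more than $1$.
Write
\[
  \cos(\x,\vd)=\frac{\x^T\A\vd}{\|\x\|_{\A}\|\vd\|_{\A}},\qquad
  \pi(\x,\vd)=\frac{\x^T\A\vd}{\|\vd\|_{\A}^2}.
\]
The first lemma prescribes a trial point. It is a version of a known device; compare \cite{KL}.

\begin{lemma}\label{lem:refl}
In problem \eqref{eq:hom}, let $\x\ge\vo$ have free set $\F$, let $\vd$ be supported in $\F$, and let $\chi=\cos(\x,\vd)\in(0,1)$.
There is an SPD matrix $\B_\F$ such that $\B_\F\A_{\F\F}$ has eigenvalues $1\pm\chi$ and $\z=\x-\pi(\x,\vd)\vd$.
The trial point for $\p=\z$ is $\pi(\x,\vd)\vd$.
\end{lemma}
\begin{proof}
Restrict all vectors to $\F$.
Let $\bm{J}$ be the reflection, orthogonal in the inner product of $\A_{\F\F}$, that exchanges $\x/\|\x\|_{\A}$ and $\vd/\|\vd\|_{\A}$.
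It is self-adjoint in this inner product, so $\B_\F=(\bm{I}-\chi\bm{J})\A_{\F\F}^{-1}$ is SPD and gives the stated eigenvalues.
We have $\z=(\bm{I}-\chi\bm{J})\x=\x-\pi(\x,\vd)\vd$.
This vector is $\A$-orthogonal to $\vd$, so $\x^T\A\z=\z^T\A\z$ and the step length is $1$.
\end{proof}

The second lemma realizes directions prescribed on nested free sets by a single matrix.

\begin{lemma}\label{lem:int}
Let $\F_0\supset\dots\supset\F_m$, where each set arises from the preceding one by deleting one index.
Let $\bm{r}_j,\bm{t}_j\in\mathbb{R}^{\F_j}$ satisfy $\bm{r}_j^T\bm{t}_j>0$, and for $j<m$ let $\bm{r}_j$ be non-zero at the index in $\F_j\setminus\F_{j+1}$.
Then there is an SPD matrix $\bm{C}$ such that $\bm{C}_{\F_j\F_j}\bm{r}_j$ is a positive multiple of $\bm{t}_j$ for every $j$.
\end{lemma}
\begin{proof}
On $\F_m$, take $\bm{t}_m\bm{t}_m^T/(\bm{r}_m^T\bm{t}_m)+\bm{I}-\bm{r}_m\bm{r}_m^T/\|\bm{r}_m\|^2$.
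Suppose that $\bm{C}'$ has been constructed on $\F_{j+1}$, and let $\bm{t}'$ be the restriction of $\bm{t}_j$ to $\F_{j+1}$.
The coordinate vectors of $\F_{j+1}$ and $\bm{r}_j$ form a basis of $\mathbb{R}^{\F_j}$.
In this basis, define a symmetric bilinear form by the Gram matrix
\[
  \begin{pmatrix}\bm{C}'&\beta\bm{t}'\\ \beta\bm{t}'^T&\beta\,\bm{r}_j^T\bm{t}_j\end{pmatrix}.
\]
It is positive definite for small $\beta>0$.
Its matrix in the standard basis extends $\bm{C}'$ and maps $\bm{r}_j$ to $\beta\bm{t}_j$.
\end{proof}

We can now prove the lower bound.
The construction uses a long chain of expansions, each of which increases the norm by a fixed factor and activates one constraint.
A single proportioning step then releases all these constraints, at a loss that is bounded independently of the length of the chain.

\begin{theorem}[Divergence beyond the threshold]\label{th:low}
Let $\Gamma>0$, $q_0\in(0,1)$, and
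\[
  W_0>\max\{1+\Gamma^2,\;1+q_0^{-2}\}.
\]
In some dimension, there are a Hessian with $W(\A)\le W_0$, a preconditioning with $q\le q_0$, and $\x_0\ne\vo$ such that the MPPCG iterates for \eqref{eq:hom} satisfy $\x_{k+P}=\Lambda\x_k$ for all $k$, with some $P\ge1$ and $\Lambda>1$.

Moreover, the same iterates are produced by preconditioning in face with a suitable SPD matrix $\M$, and by approximate preconditioning in face with another one. For these two, no bound on $q$ is claimed.
\end{theorem}
\begin{proof}
\emph{Step 1: the chain.}
Choose $\tau$ and $\rho$ with $\max\{\Gamma,1/q_0\}<\tau<\sqrt{W_0-1}$ and $1/\tau<\rho<q_0$. Put
\[
  \sigma=\frac{1}{\sqrt{1+\tau^2}},\quad \gamma=\tau\sigma,\quad
  L=\sqrt{\rho^2+\frac{1-\rho^2}{\sigma^2}},\quad
  \theta=\frac{\rho}{L},\quad \eta=\sqrt{1-\theta^2}.
\]
Then $\gamma^2+\sigma^2=1$, $\theta<\rho$, and
\begin{equation}\label{eq:gain}
  (\rho L)^2-1=(1-\rho^2)(\rho^2\tau^2-1)>0.
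\end{equation}
Let $m\ge2$, and denote the coordinate vectors of $\mathbb{R}^{2m+2}$ by $\va_0,\vw_0,\dots,\va_m,\vw_m$.
Let $\A_0$ be block diagonal, with the blocks
\[
  \begin{pmatrix}\sigma^2&-\gamma\sigma\\-\gamma\sigma&1+\gamma^2\end{pmatrix}\text{ on }(\va_0,\vw_0),\qquad
  \begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}\text{ on }(\va_j,\vw_j),\ j\ge1.
\]
Every block has trace $2$ and determinant $\sigma^2$.
So $\A_0$ has eigenvalues $1\pm\gamma$, and $W(\A_0)=1+\tau^2<W_0$.

Define $\vv_0=\va_0/\sigma$ and, for $1\le j\le m$,
\[
  \vd_j=\rho\vv_{j-1}+\frac{\sqrt{1-\rho^2}}{\sigma}(\va_j-\gamma\vw_j),\qquad
  \vv_j=\frac{(\vd_j)_+}{L}=\theta^j\vv_0+\eta\sum_{i=1}^j\theta^{j-i}\va_i.
\]
All these vectors have unit $\A_0$-norm, and $\vv_{j-1}^T\A_0\vd_j=\rho$.
To close the chain, let $\varepsilon\in(0,1)$, $c_i=\eta\theta^{m-i}$, and $\bm{c}=\sum_{i=1}^mc_i\vw_i$, and put
\[
  \A=\A_0-\varepsilon(\va_0\bm{c}^T+\bm{c}\va_0^T),\qquad
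  \x_0=\vd_{m+1}=\vv_0+\varepsilon\vv_m.
\]
Since $\|\bm{c}\|\le1$ and $\bm{c}^T\va_0=0$, we have $\|\A-\A_0\|\le\varepsilon$.

\emph{Step 2: estimates uniform in $m$.}
In this step, the constants in $O(\varepsilon)$ and the required smallness of $\varepsilon$ do not depend on $m$.
For small $\varepsilon$, the matrix $\A$ is SPD with $W(\A)<W_0$, and
\begin{equation}\label{eq:bind}
  \vw_i^T\A\vv_j=\gamma\eta\theta^{j-i}-\varepsilon c_i\theta^j/\sigma\ge\theta^j(\gamma\eta-\varepsilon/\sigma)>0,\qquad1\le i\le j\le m.
\end{equation}
At $\x_0$, the active coordinates are $\vw_0,\dots,\vw_m$. The gradient is negative on all of them:
\[
  \vw_0^T\A\x_0=-\gamma(1+\varepsilon\theta^m)<0,\qquad
  \vw_i^T\A\x_0=\varepsilon c_i\bigl(\gamma-(1+\varepsilon\theta^m)/\sigma\bigr)<0\quad(i\ge1).
\]
Also $\A\x_0=\sigma\va_0-\gamma\vw_0+O(\varepsilon)$, so $\|\g^c\|/\|\g^f\|=\tau+O(\varepsilon)>\Gamma$.
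The first step is therefore a proportioning step. It leads to
\[
  \x_1=\vv_0+\frac{\gamma}{1+\gamma^2}\vw_0+O(\varepsilon),
\]
and all components of $\x_1$ are positive.
Both $\|\x_1\|_{\A}^2$ and $\x_1^T\A\vv_0$ equal $1/(1+\gamma^2)+O(\varepsilon)$. Hence
\[
  \cos(\x_1,\vd_1)=\frac{\rho}{\sqrt{1+\gamma^2}}+O(\varepsilon),\qquad
  \cos(\vv_{j-1},\vd_j)=\rho+O(\varepsilon)\quad(2\le j\le m).
\]
The bilinear forms of $\A$ and $\A_0$ agree on the span of $\va_0,\dots,\va_m$.
Thus $\vv_m^T\A\vd_{m+1}=\theta^m+\varepsilon$ and $1\le\|\vd_{m+1}\|_{\A}\le2$, so that $0<\cos(\vv_m,\vd_{m+1})\le\theta+\varepsilon$.
For small $\varepsilon$, all these $m+1$ cosines lie in $(0,q_0)$.

Now consider
\begin{equation}\label{eq:Lam}
  \Lambda_0=L\pi(\x_1,\vd_1)\cdot\prod_{j=2}^mL\pi(\vv_{j-1},\vd_j)\cdot\pi(\vv_m,\vd_{m+1}).
\end{equation}
By \eqref{eq:gain}, for small $\varepsilon$ the first factor is $\rho L/(1+\gamma^2)+O(\varepsilon)\ge1/2$.
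Each factor in the middle product is $\rho L+O(\varepsilon)\ge\mu$, where $\mu=(1+\rho L)/2>1$.
The last factor is at least $\varepsilon/4$.
We fix $\varepsilon$, and then choose $m$ so large that $\Lambda_0\ge\varepsilon\mu^{m-1}/8>1$.

\emph{Step 3: the preconditioning.}
The coordinates that the chain has not yet reached must be kept free.
For $\delta>0$ and $1\le j\le m$, put
\[
  \vd_j'=\vd_j+\delta\Bigl(\vw_0+\sum_{i>j}(\va_i+\vw_i)\Bigr),\qquad \vv_j'=(\vd_j')_+/L,
\]
and let $\vv_0'=\x_1$ and $\vd_{m+1}'=\vd_{m+1}-\delta\vw_0$.
For $0\le j\le m$, the free set $\F_j$ of $\vv_j'$ consists of all coordinates except $\vw_1,\dots,\vw_j$.
The vector $\vd_{j+1}'$ is supported in $\F_j$ and has exactly one negative component.
Moreover, $(\vd_{m+1}')_+=\x_0$.

Take $\delta$ so small that the finitely many strict inequalities of Step~2 persist for the primed vectors.
That is, $\vw_i^T\A\vv_j'>0$ for $1\le i\le j$, $\cos(\vv_j',\vd_{j+1}')\in(0,q_0)$ for $0\le j\le m$, and the product \eqref{eq:Lam} becomes a number $\Lambda>1$.
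Choose $\B_{\F_j}$ by Lemma~\ref{lem:refl} for the pair $(\vv_j',\vd_{j+1}')$, and let $\B_\F=\A_{\F\F}^{-1}$ on all other sets.
The sets $\F_j$ are distinct, so this defines a preconditioning, and it has $q\le q_0$.

At $\vv_j'$ we have $\g^c=\vo$.
With $\p=\z$, the method thus takes an expansion step from $\vv_j'$ to $\pi(\vv_j',\vd_{j+1}')(\vd_{j+1}')_+$ and again sets $\p=\z$.
By homogeneity, the proportioning step at $\x_0$ is followed by $m+1$ such expansions, which end at $\x_{m+2}=\Lambda\x_0$.
This proves the first claim with $P=m+2$.

\emph{Step 4: a single inner preconditioner.}
Let $\bm{h}_j$ and $\bm{s}_j$ be the restrictions to $\F_j$ of $\A\vv_j'$ and $\vv_j'-\pi(\vv_j',\vd_{j+1}')\vd_{j+1}'$, respectively.
Then $\bm{s}_j=\B_{\F_j}\bm{h}_j$, so $\bm{h}_j^T\bm{s}_j>0$.
Any preconditioning that maps each $\bm{h}_j$ to a positive multiple of $\bm{s}_j$ produces the same iterates.

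For $j<m$, the $\vw_{j+1}$-component of $\bm{s}_j$ is positive.
We claim that the same component of $\bm{h}_j$ is negative if $\delta$ is small enough.
For $j\ge1$, this follows from $\vw_{j+1}^T\A\vv_j=-\varepsilon c_{j+1}\theta^j/\sigma<0$.
For $j=0$, note that the submatrix of $\A$ on $\vw_0,\dots,\vw_m$ is $\diag(1+\gamma^2,1,\dots,1)$.
The proportioning step at $\x_0$ thus has step length $\alpha<1$, and $\vw_1^T\A\x_1=(1-\alpha)\vw_1^T\A\x_0<0$.

Lemma~\ref{lem:int} now applies in both orders.
With $(\bm{r}_j,\bm{t}_j)=(\bm{s}_j,\bm{h}_j)$, it gives $\M=\bm{C}$ for preconditioning in face.
With $(\bm{r}_j,\bm{t}_j)=(\bm{h}_j,\bm{s}_j)$, it gives $\M=\bm{C}^{-1}$ for the approximate variant.
\end{proof}

\subsection{Critical Condition Numbers}
We restate Theorems~\ref{th:bdd} and~\ref{th:low} in terms of condition numbers.
For $\kappa=\kappa(\A)$, we have $\sqrt{W-1}=(\kappa-1)/(2\sqrt\kappa)$.
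So $W=1+\Gamma^2$ exactly when $\kappa$ equals
\[
  \kappa_\Gamma=\bigl(\Gamma+\sqrt{1+\Gamma^2}\bigr)^2.
\]
For the usual value $\Gamma=1$, this is $\kappa_1=3+2\sqrt2$.

\begin{corollary}[Critical conditioning of the Hessian]\label{cor:kappa}
Let $\Gamma\ge1$.
If $\kappa(\A)<\kappa_\Gamma$, the iterates are bounded for every preconditioning.
For every $\kappa>\kappa_\Gamma$, there are a Hessian with $\kappa(\A)\le\kappa$, an SPD matrix $\M$, and an initial guess for which MPPCG with approximate preconditioning in face diverges geometrically on \eqref{eq:hom}.
The same holds for preconditioning in face.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{th:bdd}(b).
If $\kappa>\kappa_\Gamma$, then $W_0=(\kappa+1)^2/(4\kappa)>1+\Gamma^2\ge2$, and Theorem~\ref{th:low} applies with $q_0$ close to $1$.
\end{proof}

For fixed $\Gamma$, let $K^*(\kappa)$ be the supremum of the numbers $K_0$ with the following property: the MPPCG iterates are bounded for all problems \eqref{eq:qp} of any dimension with $\kappa(\A)\le\kappa$, all initial guesses, and all preconditionings with $K\le K_0$.

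\begin{corollary}[Critical conditioning of the preconditioned operator]\label{cor:K}
For every $\Gamma>0$ and $\kappa>\max\{\kappa_\Gamma,\kappa_1\}$,
\[
  \frac{\kappa+2\sqrt\kappa+1}{\kappa-2\sqrt\kappa+1}\le K^*(\kappa)\le\frac{\kappa+2\sqrt\kappa-1}{\kappa-2\sqrt\kappa-1}.
\]
In particular, $K^*(\kappa)=1+4/\sqrt\kappa+8/\kappa+O(\kappa^{-3/2})$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:bdd}(a) applies when $q<2\sqrt\kappa/(\kappa+1)$.
Theorem~\ref{th:low} applies when $2\sqrt\kappa/(\kappa-1)<q_0<1$.
Both limits are $2/\sqrt\kappa+O(\kappa^{-3/2})$, and it remains to substitute them into $K=(1+q)/(1-q)$.
\end{proof}

Table~\ref{tab:K} shows how close the two bounds are.
For example, with $\kappa(\A)\le10^4$, a condition number of at most $1.04$ on every free set excludes divergence, whereas $1.041$ does not.

\begin{table}[ht]
\centering
\begin{tabular}{l|r|r}
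$\kappa$&lower bound on $K^*(\kappa)$&upper bound on $K^*(\kappa)$\\\hline
$10^2$&$1.49383$&$1.50633$\\
$10^4$&$1.04081$&$1.04082$\\
$10^6$&$1.00401$&$1.00401$
\end{tabular}
\caption{Rounded values of the bounds in Corollary~\ref{cor:K} for $\Gamma=1$.}
\label{tab:K}
\end{table}

The sharp constant was obtained in a large dimension, with a separate preconditioner for each free set.
The order $1/\sqrt{\kappa}$ is already attained by four variables and a single inner preconditioner.

\begin{theorem}[Divergence with a nearly exact inner preconditioner]\label{th:four}
Let $\Gamma>0$, and let $\bm{H}$ be the leading $4\times4$ block of the Hessian \eqref{eq:V}.
There is an SPD matrix $\M$ with
\[
  \frac{\lambda_{max}(\M^{-1}\bm{H})}{\lambda_{min}(\M^{-1}\bm{H})}\le\frac{N+6}{N-6}\le1+\frac{C}{\sqrt{\kappa(\bm{H})}},
\]
where $C$ depends only on $\Gamma$, such that MPPCG with either variant of preconditioning in face diverges geometrically from $\ve_1$ on \eqref{eq:hom} with the Hessian $\bm{H}$.
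\end{theorem}
\begin{proof}
Delete the fifth row and column of $\V$ and $\bm{D}$.
The two proportioning steps in Table~\ref{tab:it} are unchanged.
At $\x_2$ all variables are now free, so both variants use $\B_\F=\M^{-1}$.
Let $T=N^2/10$ and $\vd=\bm{D}^{-1}(T,-2T,-1,-3T)^T$.
Then $\V\bm{D}\vd=(1,2,-1,(1-2T)/N)^T$, and so
\[
  \x_2^T\bm{H}\vd=7,\qquad\|\x_2\|_{\bm{H}}^2=70,\qquad N^2/36\le\|\vd\|_{\bm{H}}^2\le6+N^2/25.
\]
Hence $0<\cos(\x_2,\vd)\le6/N$ in the inner product of $\bm{H}$.
Choose $\M^{-1}$ by Lemma~\ref{lem:refl}.
Then $\x_3=t\ve_1$, where $t\ge7T/(6+N^2/25)>15$ because $N>30$.
Since $\x_0=15\ve_1$, the iterates grow geometrically.
The second inequality in the statement follows from $\kappa(\bm{H})\le\kappa(\A)=O(N^2)$.
\end{proof}

\section{Related Work}\label{sec:rel}
We are not aware of an earlier example on which MPPCG fails to converge, or of a criterion for the boundedness of its iterates.
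The closest result is in Section~3.2 of \cite{expansion}, where the projected CG expansion was proposed.
It shows a two-dimensional situation, taken from earlier literature, in which the projection raises the cost.
The method still converges there in the next iteration.
Falling back on the MPRGP expansion is a natural safeguard, which we recall from the thesis \cite{thesis}.
We were not able to consult the thesis for this work, and we make no claim about safeguarded variants.

The convergence theory of MPRGP \cite{DS,book} uses a proportioning test in which $\|\g^f\|^2$ is replaced by a number between $0$ and $\|\g^f\|^2$, computed from the reduced free gradient.
All our counterexamples remain valid with that test, since they take CG and expansion steps only at points with $\g^c=\vo$.
Taking $\Gamma$ of order $\sqrt{\kappa(\A)}$ to control the release of constraints, as in Theorem~\ref{th:bdd}(b), goes back to Dost\'al's finite termination results \cite{D97}.
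The Wielandt and Kantorovich inequalities were applied to the splitting into free and active sets in \cite{KH}, which also traces the approximate preconditioner to the code accompanying \cite{Narain}.

Failures of other methods without a line search are well known.
Bertsekas \cite{Bert} showed that a projected step with non-diagonal scaling need not decrease the cost.
Dai and Fletcher \cite{DF} constructed cycles for the projected Barzilai--Borwein method.
The primal-dual active set method and block pivoting can cycle as well \cite{BG,CHR,SS}, although the former converges for M-matrices \cite{HIK}.
The example opening Section~\ref{sec:cycle} shows that preconditioned MPPCG does not share this property.
These works treat particular iterations, while Theorem~\ref{th:cycle} covers every preconditioning with one Hessian.

Knyazev and Lashuk \cite{KL} used the freedom to choose the preconditioned direction within a cone to bound the speed of CG with variable preconditioning for linear systems.
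Lemma~\ref{lem:refl} rests on the same idea.
Without constraints, such a choice can only slow the iteration down.
The divergence in Theorem~\ref{th:low} comes from its interaction with projection and proportioning.

\section{Conclusion}
We have shown that no SPD preconditioner depending only on the Hessian and the free set can make the unsafeguarded MPPCG method globally convergent.
With the exact inverse as the inner preconditioner, replacing preconditioning in face by its approximate variant can turn termination in three steps into geometric divergence.
For large $\kappa(\A)$, an estimate of the condition numbers on the free sets excludes divergence by itself only if it is at most $1+(4+o(1))/\sqrt{\kappa(\A)}$.
An optimal preconditioner in the usual sense, with a mesh-independent bound greater than $1$, does not supply such an estimate on fine meshes.

These are worst-case results, and they do not contradict the speedups measured in \cite{KH}.
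They show that a convergence guarantee has to come from a change in the iteration or from further assumptions on the problem.
We have not closed the gap between $q^{-2}$ and $1+q^{-2}$ in Theorems~\ref{th:bdd} and~\ref{th:low}.
It also remains open how small $\kappa(\A)$ can be in a divergent example for the approximate variant with $\M=\A$; we only know that it must exceed $11$.

\begin{thebibliography}{99}
\bibitem{expansion} J. Kru\v{z}\'{\i}k, D. Hor\'ak, M. \v{C}erm\'ak, L. Posp\'{\i}\v{s}il, and M. Pecha, ``Active set expansion strategies in MPRGP algorithm,'' \emph{Advances in Engineering Software}, vol.~149, 2020. arXiv:2002.06077.
\bibitem{DS} Z. Dost\'al and J. Sch\"oberl, ``Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination,'' \emph{Computational Optimization and Applications}, vol.~30, 2005.
\bibitem{book} Z. Dost\'al, \emph{Optimal Quadratic Programming Algorithms}. Springer, 2009.
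\bibitem{KH} J. Kru\v{z}\'{\i}k and D. Hor\'ak, ``Accelerating MPGP-type methods through preconditioning,'' arXiv:2507.00617, 2025. Theorem numbers refer to the version dated May 2026.
\bibitem{OLeary} D. P. O'Leary, ``A generalized conjugate gradient algorithm for solving a class of quadratic programming problems,'' \emph{Linear Algebra and its Applications}, vol.~34, 1980.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.
\bibitem{KL} A. V. Knyazev and I. Lashuk, ``Steepest descent and conjugate gradient methods with variable preconditioning,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~29, 2007.
\bibitem{thesis} J. Kru\v{z}\'{\i}k, Ph.D. dissertation, VSB--Technical University of Ostrava.
\bibitem{D97} Z. Dost\'al, ``Box constrained quadratic programming with proportioning and projections,'' \emph{SIAM Journal on Optimization}, vol.~7, 1997.
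\bibitem{Narain} R. Narain, A. Golas, and M. C. Lin, ``Free-flowing granular materials with two-way solid coupling,'' \emph{ACM Transactions on Graphics}, vol.~29, 2010.
\bibitem{Bert} D. P. Bertsekas, ``Projected Newton methods for optimization problems with simple constraints,'' \emph{SIAM Journal on Control and Optimization}, vol.~20, 1982.
\bibitem{DF} Y.-H. Dai and R. Fletcher, ``Projected Barzilai--Borwein methods for large-scale box-constrained quadratic programming,'' \emph{Numerische Mathematik}, vol.~100, 2005.
\bibitem{BG} I. Ben Gharbia and J. C. Gilbert, ``Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix,'' \emph{Mathematical Programming}, vol.~134, 2012.
\bibitem{CHR} F. E. Curtis, Z. Han, and D. P. Robinson, ``A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization,'' \emph{Computational Optimization and Applications}, vol.~60, 2015.
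\bibitem{SS} T. Schmelzer and M. Stoll, ``Non-negative conjugate gradients,'' arXiv:2607.22121, 2026.
\bibitem{HIK} M. Hinterm\"uller, K. Ito, and K. Kunisch, ``The primal-dual active set strategy as a semismooth Newton method,'' \emph{SIAM Journal on Optimization}, vol.~13, 2002.
\end{thebibliography}

\end{document}
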